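# Satisficing in Ergodic MDPs: The Worst-Case Diameter Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner in an ergodic Markov decision process (MDP) who seeks a deterministic stationary policy whose average rewards meet one or several satisfaction levels. Suppose that some such policy exceeds all levels by a margin $\Delta>0$. For $S$ states and $A$ actions, we give an algorithm with expected satisficing regret $\tilde O(D_WSA/\Delta)$ at every horizon, where $D_W$ is the worst-case diameter of Hajiabolhassan and Ortner. The algorithm knows neither $D_W$ nor $\Delta$, but no claim is made about its running time. We prove a lower bound of the same order, up to logarithms, for $\Delta\le1/100$ and $D_W$ at least of order $S\log S$. With two levels, this lower bound holds on MDPs of ordinary diameter $O(S\log S)$, so the diameter cannot take the place of $D_W$.

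The upper bound rests on a new estimation result: $\tilde O(D_W/\varepsilon^2)$ samples per state-action pair determine the stationary distributions of all $A^S$ policies of an ergodic MDP to entrywise relative error $\varepsilon$.

**Key words:** reinforcement learning, satisficing, regret, hitting time, fat-shattering dimension

## 1. Introduction

A learner who only has to be good enough can eventually stop exploring. Hajiabolhassan and Ortner [8] made this precise for communicating MDPs under the average reward criterion. If the optimal average reward exceeds a level $\sigma$ by $\Delta>0$, their algorithm SAT-RL has expected regret with respect to $\sigma$ bounded independently of the horizon. The main terms of their bound are
$$\tilde O\left(\frac{AS^2D^{7/2}}{\Delta^2}+\frac{\Delta^{\sigma,+}AS^2D_W^3}{(\Delta^{\sigma,-})^2}\right).\tag{1}$$
Here $D$ is the diameter, $D_W$ is the largest finite expected hitting time under any policy, and $\Delta^{\sigma,+}$ and $\Delta^{\sigma,-}$ are the largest and smallest positive shortfalls of a policy. They suggest that the exponent of $D_W$ can be lowered, and that $D_W$ should be replaceable by $D$.

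We determine what $D_W$ costs in ergodic MDPs. We allow several levels, since being good enough often means meeting more than one requirement, for instance keeping an average inside an interval.

Section 3 presents an algorithm, and Section 4 shows that its regret is $\tilde O(D_WSA/\Delta)$. Section 4 also shows that this order is optimal for small $\Delta$ and $D_W$ at least of order $S\log S$. Moreover, with two levels there is no bound in terms of $D,S,A,\Delta$ alone.

The main difficulty is to remove the second factor $S$. With several levels, a satisficing deterministic policy need not be optimal for any weighted sum of the rewards, so we evaluate all policies at once. A union bound over policies or value functions then costs a factor $S$ on top of a mixing parameter. Section 5 shows that a single factor $D_W$ pays for both. The reason is that if the policies of an MDP have many different hitting-time functions, then switching between them lets one avoid some state for a long time.

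### 1.1. Related Work

For bandits, Michel et al. [12] prove constant satisficing regret. Feng et al. [7] prove a lower bound of order $K/\Delta$ for $K$ arms and a nearly matching upper bound. Our algorithm shares with theirs the idea of testing a candidate and restarting with a larger budget. For MDPs, [8] gives a lower bound of order $AS/\Delta^{\sigma,-}$ and proposes adapting the construction of Jaksch et al. [9]. Our lower bound uses the change of measure of [9], in a family that separates $D_W$ from $D$.

For constrained ergodic MDPs, Chen et al. [5] obtain constant cumulative constraint violation with randomized policies. Sample complexities linear in $S$ are known for mixtures of policies, in the discounted case [14] and, under a variance condition, for average rewards [16]. These guarantees do not require each deterministic policy that is used to meet the constraints.

Guarantees that hold for all rewards or all policies usually carry an additional factor $S$, as in the recent uniform planning bound of [15]. This factor is necessary for bounds stated in terms of the horizon [10, 17]. Our result is consistent with this, because $D_W\ge S-1$ in ergodic MDPs.

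Perturbation bounds based on hitting times go back to Cho and Meyer [6] and were used for reinforcement learning by Auer and Ortner [3]. Our Theorem 4 plays the role that cut counting plays in Karger's graph sampling [11]. Its proof borrows an information argument from Shamir's hide-and-seek problem [13].

### 1.2. Setting and Notation

The MDP has a state space $\mathcal S$ of size $S\ge2$, an action space $\mathcal A$ of size $A$, and transition probabilities $p(\cdot|s,a)$. Each step yields an observed random reward vector in $[0,1]^J$, with means $r_j(s,a)$. As in [8], a *policy* is a map $\pi:\mathcal S\to\mathcal A$. Its transition matrix is $P_\pi$.

Throughout, the MDP is *ergodic*: every $P_\pi$ is irreducible, though possibly periodic. Let $\mu_\pi$ be its stationary distribution and $\rho_j(\pi)=\sum_s\mu_\pi(s)r_j(s,\pi(s))$. For a measure $\nu$ and a function $f$ we write $\nu f=\sum_s\nu(s)f(s)$.

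**Definition 1.** Let $h_{\pi,z}(s)$ be the expected time to reach $z$ from $s$ under $\pi$, with $h_{\pi,z}(z)=0$. The *diameter* [9] and the *worst-case diameter* [8] are
$$D=\max_{s,z}\min_\pi h_{\pi,z}(s),\qquad D_W=\max_{s,z}\max_\pi h_{\pi,z}(s).$$

The learner is given levels $\sigma\in[0,1]^J$. At step $t$ it follows a policy $\pi_t$, which may depend on the past and on internal randomness. The *$\sigma$-regret* and the *margin* are
$$R^\sigma_T=\sum_{t=1}^T\max_j\big(\sigma_j-\rho_j(\pi_t)\big)^+,\qquad \Delta=\max_\pi\min_j\big(\rho_j(\pi)-\sigma_j\big).$$
For $J=1$ these are the $\sigma$-regret and the gap $\Delta^\sigma_*$ of [8].

The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithmic factors, including those in $J$. We write $\tau$ for an upper bound on $D_W$.

## 2. Preliminaries

### 2.1. Hitting Times

The first-step equations and Kac's return time formula give
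$$P_\pi h_{\pi,z}-h_{\pi,z}=-1+\frac{\mathbb 1_z}{\mu_\pi(z)}.\tag{2}$$
In particular $\mu_\pi(z)\ge1/(\tau+1)$, so $S\le\tau+1\le2\tau$. For $g:\mathcal S\to[0,\infty)$, the function $h=\sum_zg(z)\mu_\pi(z)h_{\pi,z}$ therefore satisfies
$$P_\pi h-h=g-\mu_\pi g,\qquad 0\le h\le\tau\,\mu_\pi g.\tag{3}$$

We also use a standard fact about stochastic shortest path problems [4]. If every policy reaches $z$ almost surely, then the largest expected time to reach $z$ over all randomized history-dependent strategies is attained by a policy. In our setting this time is thus at most $\tau$.

### 2.2. Shattering and Covering

A class $\mathcal F$ of functions $\mathcal S\to[0,\tau]$ *$w$-shatters* $Y\subseteq\mathcal S$ if there are numbers $(c_y)_{y\in Y}$ with the following property. For each $\omega\in\{0,1\}^Y$, some $f\in\mathcal F$ has $f(y)\ge c_y+w$ where $\omega_y=1$ and $f(y)\le c_y-w$ where $\omega_y=0$.

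**Proposition 1 (Alon et al. [1]; see [2, Theorem 12.8]).** *Let $0<\varepsilon\le\tau$, and let $d\ge1$ be the largest size of an $(\varepsilon/4)$-shattered set. Then $\mathcal F$ has an $\varepsilon$-cover in the supremum norm of size at most*
$$2\,(4S\tau^2/\varepsilon^2)^{d\log_2(4e\tau S/(d\varepsilon))}.$$

If no single point is shattered, one function suffices. An $\varepsilon$-cover of $\mathcal F$ gives each nonempty subclass a $2\varepsilon$-net of its own members that is no larger than the cover.

## 3. Algorithm SAT-ML

The algorithm SAT-ML (satisficing with multiple levels) works in phases with a doubling budget $u$. In each episode it picks an optimistic policy and keeps it until the rewards have fallen $3u$ behind one of the levels. The aim is that some episode never ends.

> **Algorithm 1: SAT-ML.** Input: $\mathcal S,\mathcal A,\sigma$.
>
> For phases $k=1,2,\dots$, with $u=2^k$:
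>
> 1. Discard all samples. For each action $a$, play the constant policy $a$ until $a$ has been taken in every state.
> 2. For episodes $1,\dots,7kSA$:
>    - For each pair $x=(s,a)$, let $N(x)$ be its number of samples in this phase. Let $n(x)$ be the largest power of two not exceeding $\min\{N(x),u^2\}$. Compute empirical estimates $\hat p,\hat r$ from the first $n(x)$ samples.
>    - Set $b(x)=u/n(x)$ if $N(x)<u^2$, and $b(x)=0$ otherwise.
>    - Choose a policy $\pi$, and a stationary distribution $\hat\mu$ of its empirical chain, that maximize the index
>    $$\min_j\Big\{\sum_s\hat\mu(s)\,(\hat r_j+b)(s,\pi(s))-\sigma_j\Big\}.$$
>    - Play $\pi$ until, for some $j$, the rewards $R_{j,t}$ of this episode satisfy $\sum_t(\sigma_j-R_{j,t})\ge3u$.

The maximization can be carried out by enumerating the policies and solving a linear program for each. Our results concern regret only.

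## 4. Regret Bounds

**Theorem 1.** *In an ergodic MDP with margin $\Delta>0$, SAT-ML satisfies, for all $T$,*
$$\mathbb E R_T^\sigma\lesssim\frac{D_WSA}{\Delta}\,\log^9\Big(\frac{2D_WAJ}{\Delta}\Big).$$

Since $2D_W/\Delta\le D_W^2+\Delta^{-2}$, for $J=1$ this improves (1) on ergodic MDPs by at least a factor $S$, up to logarithms. The bound also does not involve $\Delta^{\sigma,-}$. Before proving it, we show that only its logarithmic factors can be improved.

**Theorem 2.** *Let $S\ge6$, $A\ge2$, $\tau\ge32S\log_2S$ and $0<\Delta_0\le1/100$. For $J\in\{1,2\}$ there are levels $\sigma$ and a horizon $T$ with the following property. For every algorithm, some ergodic MDP with $S$ states, $A$ actions, $\tau/4\le D_W\le\tau$ and margin at least $\Delta_0$ has*
$$\mathbb ER^\sigma_T\ge2^{-22}\,\frac{\tau SA}{\Delta_0}.$$
*For $J=2$, this MDP also satisfies $D\le5S\log_2S$.*

Letting $\tau\to\infty$ shows that with two levels no function of $D,S,A$ and a lower bound on the margin bounds the regret. This separation uses that policies are deterministic. It allows the learner to draw a new policy at random in every step.

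*Proof.* We first treat $J=2$.

*Construction.* Let $W=\tau/4$, and let $M=2^d$ be the largest power of two with $2M+2\le S$. Then $M\ge\max\{2,S/6\}$ and $W\ge4S(d+2)$.

The states are an initial state $o$, a reward state $y$, and a set $U$ of $S-2$ further states. The set $U$ contains a complete binary tree with $M$ leaves. One state of $U$ outside the tree is the *gate*. Put $\alpha=1/(2(S-2))$ and $\theta=32\Delta_0$. The transitions are as follows, with $q$ specified below.

- From $o$, every action leads with probability $1/2$ to the root, and otherwise to a uniformly random state of $U$.
- At an inner node of the tree, action 1 leads to the left child and all other actions to the right child.
- At the remaining states of $U$, each action leads to $y$ with probability $q$ and otherwise to $o$. There are two exceptions. One *special* leaf-action pair $x^*$ reaches $y$ with probability $q(1+\theta)$. Action 1 at the gate reaches $y$ with probability 1.
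- At $y$, action 1 gives reward 1 and leads to $o$ with probability $1/W$, staying at $y$ otherwise. The other actions lead directly to $o$.

All other rewards are 0. Call this reward $r_1$, and set $r_2=1-r_1$ and $\sigma=(\frac12+2\Delta_0,\frac25)$. A policy is then satisficing exactly when $\rho_1\in[\frac12+2\Delta_0,\frac35]$.

A *cycle* is the period between successive visits to $o$. The number of its steps outside $y$ has a law that does not depend on the actions. It is at most $d+2$, and we denote its mean by $\ell$. We set $q=\ell/W$, so that $q\le1/(4S)\le\alpha/2$.

*Diameters.* Under any policy, a cycle visits each state of $U$ with probability at least $\alpha\ge1/(2S)$. It visits $y$ with a probability $p_\pi\in[q,2q+\alpha]$. Hence the MDP is ergodic, and cycles have mean length at most $3\ell+\alpha W$.

By Wald's identity, the expected time from $o$ to a state of $U$ is at most $3\ell/\alpha+W\le\frac52W$. The expected time from $o$ to $y$ is at most $\ell/q=W$. Reaching $o$ takes expected time at most $d+1+W\le\frac32W$, and exactly $W$ from $y$ under action 1. Thus $W\le D_W\le4W$.

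Now take action 1 at the gate and action 2 at $y$. Cycles then have length at most $d+3$ and visit each state with probability at least $\alpha$. So $D\le d+2+2S(d+3)\le5S\log_2S$.

*Average rewards.* Say that $\pi$ *selects* the leaf-action pair to which it leads from the root. If $\pi(y)\ne1$, then $\rho_1(\pi)=0$. Otherwise $\rho_1(\pi)=\kappa/(1+\kappa)$ with $\kappa=p_\pi/q$. If such a policy takes action 1 at the gate, then $p_\pi\ge q+\alpha(1-q)\ge2q$, so $\rho_1(\pi)\ge2/3$.

In the remaining case $\kappa=1+\theta\phi$, where $\phi$ is the probability that a cycle uses $x^*$. Since $\theta\le1/2$, we have $\rho_1(\pi)-\frac12\in[\theta\phi/5,\theta\phi/4]$.

- If $\pi$ selects $x^*$, then $\phi\ge1/2$, so $\rho_1(\pi)\in[\frac12+3\Delta_0,\frac12+8\Delta_0]$.
- Otherwise a cycle can use $x^*$ only by jumping from $o$ to one of the $d$ non-root nodes on the path to its leaf. Then $\phi\le d\alpha\le d/(4M)\le1/8$, so $\rho_1(\pi)\le\frac12+\Delta_0$.

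The margin is therefore at least $\Delta_0$, and every policy that does not select $x^*$ misses a level by at least $\Delta_0$.

*Change of measure.* Let $T=\lfloor WMA/(32\theta^2)\rfloor$, which is at least $d+2$. Let $\mathbb P_x$ be the law of the first $T$ steps when $x^*=x$, and $\mathbb P_0$ the law when there is no special pair.

By Wald's identity, the expected number of cycles begun is at most $(T+d+2)/\ell\le2T/\ell$. Each contains at most one leaf visit. The divergence between Bernoulli laws with means $q$ and $q(1+\theta)$ is at most $2q\theta^2$. The chain rule gives
$$\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le4T\theta^2/W.$$
Let $G_x$ count the steps whose policy selects $x$, so that $\sum_xG_x=T$. By the inequalities of Pinsker and Jensen,
$$\frac1{MA}\sum_x\mathbb E_xG_x\le\frac T{MA}+T\sqrt{\frac{2T\theta^2}{WMA}}\le\frac T2.$$
For some $x^*$, the expected regret is thus at least $\Delta_0T/2\ge2^{-17}WMA/\Delta_0\ge2^{-22}\tau SA/\Delta_0$.

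For $J=1$, drop $r_2$ and let action 1 at the gate behave like the other actions. Everything except the bound on $D$ remains valid. ∎

### 4.1. Proof of Theorem 1

Let $\tau=D_W$. We use Theorem 3 from Section 5 and Lemma 1 from Appendix A.

**Regret of one phase.** Step 1 takes at most $AS(\tau+1)$ steps in expectation, each with regret at most 1. By Lemma 1(a), each episode has conditional expected regret at most $3u+1+\tau$, however its policy was chosen. Given that phase $k$ starts, its expected regret is therefore
$$\lesssim kSA\,(2^k+\tau).\tag{4}$$

**Accuracy in large phases.** Let $L=C_1\tau\log^8(2\tau AJu)$ for a sufficiently large universal constant $C_1\ge1$. Call the phase *large* if $u\ge100L/\Delta$. We show that a large phase ends with conditional probability at most $1/4$.

Draw the samples of the phase in advance, as an i.i.d. sequence for each pair. Let $\mathcal E$ be the intersection of the following two events:

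- the event of Theorem 3, with $\bar n=u^2$ and $\delta=1/12$;
- the event that, for all powers of two $n\le u^2$, every reward estimate from the first $n$ samples has error at most $\frac13\sqrt{L/n}$.

Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\ge5/6$.

Assume $\mathcal E$ and fix an episode. For any candidate $(\pi,\hat\mu)$, view $b$ and $\hat r_j$ as functions of the state, and put $B=\mu_\pi b$, $\hat B=\hat\mu b$ and $B_-=\min\{B,\hat B\}$. With $\Lambda$ as in Theorem 3, every distribution $\nu$ satisfies $\Lambda(\nu)\le\nu b/u+1/u^2$. Hence
$$L\min\{\Lambda(\mu_\pi),\Lambda(\hat\mu)\}\le\frac{\Delta}{100}(B_-+\Delta)\le\Big(\frac{\Delta+B_-}{10}\Big)^2.$$
For both $\nu=\mu_\pi$ and $\nu=\hat\mu$ we have
$$|\hat\mu\hat r_j-\rho_j(\pi)|\le\|\hat\mu-\mu_\pi\|_1+\nu|\hat r_j-r_j|,$$
and the last term is at most $\frac13\sqrt{L\Lambda(\nu)}$ by Jensen's inequality. Theorem 3 now gives
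$$B_-\le2\quad\Longrightarrow\quad\hat B\le\tfrac43B\ \text{ and }\ |\hat\mu\hat r_j-\rho_j(\pi)|\le\tfrac1{10}(\Delta+B_-)\ \text{ for all }j.\tag{5}$$

**Optimism.** Consider a policy with margin $\Delta$. If $\hat B\ge2$, its index is at least $1$. Otherwise, by (5), its index is at least $\Delta-(\Delta+\hat B)/10+\hat B$. In both cases the maximal index is at least $0.9\Delta$.

It follows that the chosen policy satisfies
$$\rho_j(\pi)+2\mu_\pi b-\sigma_j\ge\Delta/2\qquad\text{for all }j.\tag{6}$$
Indeed, this is immediate if $B\ge1$. Otherwise (5) gives $\rho_j(\pi)-\sigma_j\ge0.9\Delta-\frac43B-(\Delta+B)/10$, which implies (6).

**Progress.** Call an episode *unlucky* if (6) holds at its start, but at some time during it, and for some $j$,
$$\sum_t\big(R_{j,t}+2b(s_t,a_t)-\sigma_j\big)\le-u.$$
Whether (6) holds is determined by the past. By Lemma 1(b), the probability that the phase has an unlucky episode is at most $14kSAJ\,e^{-\Delta u/(14\tau)}$. This is at most $1/12$, since $kSAJ\le2\tau AJu$ and $\Delta u/(14\tau)\ge7\log(2\tau AJu)$.

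Suppose that $\mathcal E$ holds and no episode is unlucky. An episode that ends must then have $\sum_tb(s_t,a_t)>u$. If it visits each pair $x$ exactly $V(x)$ times, this implies
$$\sum_{x:\,N(x)<u^2}\frac{V(x)}{N(x)}>\frac12.$$
Consider $\Phi=\sum_x\log_2\min\{N(x),2u^2\}$. For $N(x)<u^2$, the episode raises the term of $x$ by at least $\min\{1,V(x)/N(x)\}$. So each completed episode raises $\Phi$ by at least $1/2$. Since $0\le\Phi\le(2k+1)SA$, at most $6kSA$ episodes are completed, and the phase never ends. A large phase thus ends with probability at most $1/6+1/12=1/4$.

**Summation.** There is a $k_0$ with $2^{k_0}\lesssim(\tau/\Delta)\log^8(2\tau AJ/\Delta)$ such that all phases $k\ge k_0$ are large. Phase $k_0+i$ starts with probability at most $4^{-i}$. Summing (4) bounds the expected regret by a constant times $SA(k_02^{k_0}+k_0^2\tau)$, which proves the theorem. ∎

## 5. An Error Bound for Estimating All Stationary Distributions

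Suppose that each pair $(s,a)$ has its own independent sequence of i.i.d. samples from $p(\cdot|s,a)$. Given counts $n(s,a)$, let $\hat P_\pi$ be the empirical chain built from the first $n(s,\pi(s))$ samples at each state $s$. For a distribution $\nu$ on $\mathcal S$, put
$$\Lambda(\nu)=\sum_s\frac{\nu(s)}{n(s,\pi(s))}.$$

**Theorem 3.** *There is a universal constant $C_0$ such that the following holds. Let the MDP be ergodic with $D_W\le\tau$, let $\bar n$ be a power of two, let $\delta\in(0,1)$, and put $\iota=\log(4\tau A\bar n/\delta)$. With probability at least $1-\delta$, simultaneously for all counts in $\{1,2,4,\dots,\bar n\}$, all policies $\pi$, and all stationary distributions $\hat\mu$ of $\hat P_\pi$: if*
$$\lambda:=C_0\,\tau\iota^8\min\{\Lambda(\mu_\pi),\Lambda(\hat\mu)\}\le1,$$
*then $|\hat\mu(z)/\mu_\pi(z)-1|\le\sqrt\lambda/3$ for every state $z$.*

Taking all counts equal gives the following consequence.

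**Corollary 1.** *In an ergodic MDP and for $\varepsilon\in(0,1]$, $\tilde O(D_W/\varepsilon^2)$ samples per pair suffice, with high probability, to estimate every $\mu_\pi(z)$ to relative error $\varepsilon$. They therefore determine the average reward of every policy, for every given reward function with values in $[0,1]$, to within $\varepsilon$.*

For comparison, the analysis in [8] uses order $SD_W^2/\varepsilon^2$ samples per pair to evaluate a policy to accuracy $\varepsilon$.

The order $D_W/\varepsilon^2$ cannot be improved. For $\tau\ge4$ and $\varepsilon\le1/8$, take two-state chains with $p(2|1)=1/\tau$ and $p(1|2)\in\{1/\tau,(1+8\varepsilon)/\tau\}$. Both have $D_W=\tau$, and their values of $\mu(2)$ differ by a factor $1+4\varepsilon$. Their divergence per sample is only $O(\varepsilon^2/\tau)$.

The proof of Theorem 3 concerns the classes
$$\mathcal H_\pi=\{h:\mathcal S\to[0,\tau]\ :\ P_\pi h\ge h-1\},\qquad\mathcal H=\bigcup_\pi\mathcal H_\pi.$$
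By (2), $\mathcal H_\pi$ contains every $h_{\pi,z}$. By Jensen's inequality, it is closed under composition with convex, nondecreasing, 1-Lipschitz maps of $[0,\tau]$ into itself. The key fact is that the union over all $A^S$ policies is small.

**Theorem 4.** *Let the MDP be ergodic with $D_W\le\tau$, and let $0<w\le\tau$. Every set that is $w$-shattered by $\mathcal H$ has size $\lesssim(\tau/w)\log S$.*

Together with Proposition 1, this shows that every nonempty subclass of $\mathcal H$ has a $w$-net $\mathcal N$ of its own members with
$$\log|\mathcal N|\lesssim\frac\tau w\log^3\Big(\frac{2S\tau}w\Big).\tag{7}$$

### 5.1. Proof of Theorem 4

Let $Y$ be shattered, with $d=|Y|\ge2$ and thresholds $c_y\in[0,\tau]$. For each $\omega\in\{0,1\}^Y$, fix a witness $h_\omega\in\mathcal H_{\pi_\omega}$. We build a strategy that avoids some $z\in Y$ for a long time.

**Rounds.** Suppose that $\omega_y=1$ and that $\omega$ has a zero coordinate. A *round* starts at $y$ and follows $\pi_\omega$ until it reaches a state $y'\in Y$ with $\omega_{y'}=0$. Let $q_{y,\omega}$ be the law of $y'$. Since $h_\omega(s_t)+t$ is a submartingale, optional stopping gives
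$$\mathbb E[\text{length of the round}]\ge h_\omega(y)-\mathbb Eh_\omega(y')\ge2w+c_y-\mathbb Ec_{y'}.\tag{8}$$
For the all-ones vector, define $q_{y,\omega}$ as the point mass at $y$.

**Fixing one bit changes little.** Let $Q(y,\cdot)$ be the average of $q_{y,\omega}$ over all $\omega$ with $\omega_y=1$. For $z\ne y$, let $Q_z(y,\cdot)$ be the average over those $\omega$ that also have $\omega_z=0$. Put $Q_z(z,\cdot)=Q(z,\cdot)$, and note that $Q_z\le2Q$. Define
$$e_z(y)=\sum_{y'}\Big(\sqrt{Q_z(y,y')}-\sqrt{Q(y,y')}\Big)^2.$$
Let $\omega$ be uniform subject to $\omega_y=1$, and let $y'\sim q_{y,\omega}$. For $z\ne y$, the mutual information satisfies
$$I(\omega_z;y')\ge\tfrac12\mathrm{KL}\big(Q_z(y,\cdot)\,\|\,Q(y,\cdot)\big)\ge\tfrac12e_z(y).$$
The bits are independent, so $\sum_{z\ne y}I(\omega_z;y')\le I(\omega;y')\le\log d$. Hence $\sum_ze_z(y)\le2\log d$ for every $y$.

Let $m=\lfloor d/(100(1+2\log d))\rfloor$. We show that $m\le10\tau/w$, which proves the theorem. Assume $m\ge1$, and run the chain $Q$ from a fixed $y_0$ to obtain $y_0,\dots,y_m$. Averaging over $Y$, we find a state $z$ with
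$$\mathbb P\big(z\in\{y_0,\dots,y_{m-1}\}\big)+\mathbb E\sum_{i<m}e_z(y_i)\le\frac{m(1+2\log d)}d\le\frac1{100}.\tag{9}$$

**The chain $Q_z$ also avoids $z$.** Put $X_i=\sqrt{Q_z(y_i,y_{i+1})/Q(y_i,y_{i+1})}-1$. Under $Q$ and given the past, $X_i$ has mean $-e_z(y_i)/2$ and second moment $e_z(y_i)$. By (9) and the inequalities of Markov and Chebyshev, the events
$$\sum_{i<m}X_i^2>\tfrac14,\qquad\sum_{i<m}\tfrac12e_z(y_i)>\tfrac14,\qquad\sum_{i<m}\big(X_i+\tfrac12e_z(y_i)\big)<-\tfrac14$$
have probabilities at most $0.04$, $0.02$ and $0.16$. So with probability at least $1/2$, none of them occurs and $y_0,\dots,y_{m-1}$ avoid $z$.

On such a path $|X_i|\le1/2$, so $\log(1+X_i)\ge X_i-X_i^2$. The likelihood ratio $\prod_i(1+X_i)^2$ of $Q_z$ to $Q$ is then at least $e^{-3/2}$. Under $Q_z$, the states $y_0,\dots,y_{m-1}$ therefore avoid $z$ with probability at least $e^{-3/2}/2>1/10$.

**The strategy.** Start the MDP in $y_0$. At the start $y\ne z$ of each round, draw $\omega$ uniformly subject to $\omega_y=1$ and $\omega_z=0$. Then $z$ can be reached only at the end of a round. Until that happens, the endpoints of the rounds follow $Q_z$.

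Let $N$ be the number of rounds until $z$ is reached, truncated at $m$. We have shown that $\mathbb EN\ge m/10$. When (8) is summed over these rounds, the thresholds telescope. By Section 2.1,
$$\tau\ge\mathbb E[\text{time to reach }z]\ge2w\,\mathbb EN-\tau\ge wm/5-\tau.$$
Thus $m\le10\tau/w$. ∎

### 5.2. Proof of Theorem 3

We work on the event of Lemma 2 in Appendix B, which turns (7) into a concentration bound. Fix the counts, $\pi$ and $\hat\mu$. Write $P=P_\pi$ and $\mu=\mu_\pi$, and let $p_s$ and $\hat p_s$ be the rows of $P$ and $\hat P_\pi$. Let $\nu\in\{\mu,\hat\mu\}$ attain the minimum in the definition of $\lambda$, and set
$$Z=\sup_{h\in\mathcal H_\pi}\sum_s\nu(s)\,|(\hat p_s-p_s)h|.$$
As $\nu$ is stationary for $P$ or for $\hat P_\pi$, we have
$$\nu(Pg-g)\le Z\qquad\text{for all }g\in\mathcal H_\pi.\tag{10}$$

Let $h\in\mathcal H_\pi$ and $s\in\mathcal S$. First apply (10) to $g=(h-h(s))^+$. Since $g(s)=0$ and $Pg-g\ge-1$, we get $\nu(s)\,p_sg\le Z+1-\nu(s)$. Also $p_s|h-h(s)|=2p_sg-(p_sh-h(s))\le2p_sg+1$. Therefore
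$$\nu(s)\,p_s|h-h(s)|\le2(1+Z).$$
Next apply (10) to $g=h^2/(2\tau)$. This gives
$$\sum_s\nu(s)\mathrm{Var}_{p_s}(h)=\nu(Ph^2-h^2)+\nu\big((h-Ph)(h+Ph)\big)\le2\tau(1+Z).$$

Hence $h/(1+Z)$ satisfies the hypotheses of Lemma 2. Taking the supremum over $h$, we obtain
$$\frac Z{1+Z}\lesssim\iota^4\Big(\sqrt{\tau\Lambda(\nu)}+\tau\Lambda(\nu)\Big).$$
For $C_0$ large and $\lambda\le1$, this yields $Z/(1+Z)\le\sqrt\lambda/5$, so $Z\le\sqrt\lambda/4$.

Finally, integrate (2) against $\hat\mu=\hat\mu\hat P_\pi$ to get
$$\frac{\hat\mu(z)}{\mu(z)}-1=\sum_s\hat\mu(s)\,(p_s-\hat p_s)h_{\pi,z}.$$
If $\nu=\hat\mu$, the right side is at most $Z$ in absolute value. If $\nu=\mu$, it is at most $\psi Z$ in absolute value, where $\psi=\max_z\hat\mu(z)/\mu(z)$. In that case $\psi\le1+\psi/4$, so $\psi Z\le\frac43Z\le\sqrt\lambda/3$. ∎

## 6. Conclusion

Table 1 summarizes the results. In ergodic MDPs, the first power of the worst-case diameter governs both satisficing and the simultaneous evaluation of all policies. With two levels, it is needed even when the ordinary diameter is much smaller.

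**Table 1.** Orders for ergodic MDPs, without logarithmic factors. The regret lower bounds hold in the range of Theorem 2.

| Quantity | Bound in [8] | Upper bound here | Lower bound here |
|---|---|---|---|
| $\sigma$-regret, one level | (1) | $D_WSA/\Delta$ | $D_WSA/\Delta$ |
| $\sigma$-regret, several levels | not treated | $D_WSA/\Delta$ | the same, with $D=O(S\log S)$ |
| Samples per pair for accuracy $\varepsilon$ | $SD_W^2/\varepsilon^2$ | $D_W/\varepsilon^2$ | $D_W/\varepsilon^2$ |

Our upper bounds do not cover all communicating MDPs, as those of [8] do. There $D_W$ counts only finite hitting times of policies, so it need not bound the hitting time of the switching strategy in Section 5.1. Whether Theorem 1 extends to that setting remains open. Also, Theorem 2 does not rule out replacing $D_W$ by $D$ when there is only one level.

## Appendix A: Playing a Single Policy

**Lemma 1.** *Fix $\pi$, $j$, an initial state and $\theta>0$. Let $R_t$ be the $j$-th reward at step $t$ under $\pi$.*

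*(a) Suppose that $\gamma=\sigma_j-\rho_j(\pi)>0$. Let $T$ be the first $n$ with $\sum_{t\le n}(\sigma_j-R_t)\ge\theta$. Then $\gamma\,\mathbb ET\le\theta+1+\tau$.*

*(b) Let $f:\mathcal S\to[0,\infty)$ and $\varepsilon\in(0,1]$ satisfy $\rho_j(\pi)+\mu_\pi f-\sigma_j\ge\varepsilon$. Then*
$$\mathbb P\Big(\exists n:\ \sum_{t\le n}\big(R_t+f(s_t)-\sigma_j\big)\le-\theta\Big)\le2e^{-\varepsilon\theta/(7\tau)}.$$

*Proof.* Write $r(s)=r_j(s,\pi(s))$.

(a) By (3) with $g=r$ and optional stopping, $\mathbb E\sum_{t\le T\wedge n}(R_t-\rho_j(\pi))\le\tau$. Also $\sum_{t\le T\wedge n}(\sigma_j-R_t)\le\theta+1$. Add the two bounds and let $n\to\infty$.

(b) If $\mu_\pi f>2$, scale $f$ down so that $\mu_\pi f=2$. This preserves the hypothesis and enlarges the event. Take $h$ from (3) with $g=r+f$, so that $0\le h\le3\tau$, and let $\eta=\varepsilon/(7\tau)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get, conditionally on the past and on $s_t=s$,
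$$\begin{aligned}\mathbb E\big[e^{\eta(\sigma_j-R_t)}(1+\eta h(s_{t+1}))\big]&\le1+\eta\big(\sigma_j-r(s)+P_\pi h(s)\big)+7\tau\eta^2\\&\le1+\eta h(s)+\eta f(s)\le(1+\eta h(s))\,e^{\eta f(s)}.\end{aligned}$$
Thus $(1+\eta h(s_{n+1}))\exp\big(-\eta\sum_{t\le n}(R_t+f(s_t)-\sigma_j)\big)$ is a nonnegative supermartingale with initial value at most 2. Ville's inequality gives the claim. ∎

## Appendix B: A Uniform Concentration Bound

**Lemma 2.** *In the setting of Theorem 3, the following holds with probability at least $1-\delta$. For all admissible counts, all policies $\pi$, all distributions $\nu$ on $\mathcal S$, and all $h\in\mathcal H$ satisfying*
$$\max_s\ \nu(s)\,p_s|h-h(s)|\le2\qquad\text{and}\qquad\sum_s\nu(s)\mathrm{Var}_{p_s}(h)\le2\tau,$$
*we have*
$$\sum_s\nu(s)\,|(\hat p_s-p_s)h|\lesssim\iota^4\Big(\sqrt{\tau\Lambda(\nu)}+\tau\Lambda(\nu)\Big).$$

*Proof.* **Chaining for a fixed set of pairs.** Fix integer powers of two $n\in[1,\bar n]$, $m\in[1/(2S\bar n),1]$ and $v\in[1,2\tau^2]$. There are $O(\iota^3)$ such triples. Fix also a set $B$ of $N\ge1$ state-action pairs and signs $(\epsilon_x)_{x\in B}$. Let $p_x$ be the transition law of $x$ and $\hat p_x$ its estimate from the first $n$ samples. Define
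$$F(h)=\sum_{x\in B}\epsilon_x(\hat p_x-p_x)h,$$
$$\mathcal G=\big\{h\in\mathcal H:\ p_x|h-h(s)|\le2/m\text{ and }\mathrm{Var}_{p_x}(h)\le v\text{ for all }x=(s,a)\in B\big\}.$$
The class $\mathcal G$ does not depend on the samples.

For $0\le i\le I=\log_2n$, let $w_i=\tau2^{-i}$. By (7), $\mathcal G$ has a $w_i$-net $\mathcal G_i\subseteq\mathcal G$ with $\log|\mathcal G_i|\lesssim2^i\iota^3$. For $h\in\mathcal G$, let $h_i$ be a nearest element of $\mathcal G_i$, and put $g_0=h_0$ and $g_i=h_i-h_{i-1}$ for $i\ge1$.

Then $\|g_i\|_\infty\le3w_i$. Because the nets lie in $\mathcal G$, we have for $x=(s,a)\in B$
$$\mathrm{Var}_{p_x}(g_i)\le4v\qquad\text{and}\qquad\mathrm{Var}_{p_x}(g_i)\le6w_i\,p_x|g_i-g_i(s)|\le24w_i/m.$$
For fixed $g_i$, the variable $F(g_i)$ is a sum of $Nn$ independent centered terms. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|F(g_i)|\lesssim\sqrt{\frac{N\min\{v,w_i/m\}\,t}n}+\frac{w_it}n.$$

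Take $t=C(2^i\iota^3+N\iota)$ with $C$ a large universal constant. There are $\exp(O(2^i\iota^3))$ possible increments $g_i$, at most $(2SA)^N\le e^{N\iota}$ signed sets of size $N$, and $O(\iota^4)$ choices of $(n,m,v,i)$. A union bound over these and over $N$ shows that all the inequalities hold together with probability at least $1-\delta$.

Use the variance bound $w_i/m$ for the first part of $t$, and $v$ for the second. Sum over the $O(\iota)$ scales, and note that $|F(h-h_I)|\le2N\tau/n$. This gives, for all $h\in\mathcal G$ and all signs,
$$m\,|F(h)|\lesssim\iota^{5/2}\sqrt{\frac{\tau Nm}n}+\iota^{3/2}Nm\sqrt{\frac vn}+\iota^4\,\frac{\tau Nm}n.\tag{11}$$

**Grouping the states.** Now let the counts, $\pi$, $\nu$ and $h$ be as in the lemma, and write $\Lambda=\Lambda(\nu)$. The states with $\nu(s)<1/(S\bar n)$ contribute at most $\tau/\bar n\le\tau\Lambda$.

To each other state assign three numbers: its count $n=n(s,\pi(s))$, the power of two $m$ with $m\le\nu(s)<2m$, and the least power of two $v\ge\max\{1,\mathrm{Var}_{p_s}(h)\}$. Group the pairs $(s,\pi(s))$ by this triple.

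For each group, $h$ belongs to the corresponding class $\mathcal G$. With $\epsilon_x$ the sign of $(\hat p_x-p_x)h$, the group contributes at most $2mF(h)$. Summing over the $O(\iota^3)$ groups,
$$\sum\frac{Nm}n\le\Lambda,\qquad\sum Nmv\le2(1+2\tau)\le6\tau.$$
By Cauchy–Schwarz, the three terms of (11) therefore sum to at most constant multiples of $\iota^4\sqrt{\tau\Lambda}$, $\iota^{3/2}\sqrt{\tau\Lambda}$ and $\iota^4\tau\Lambda$, respectively. ∎
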